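# TWO WINNER-PREFERRERS FORCE NEARLY QUADRATICALLY MANY ERRORS IN ERROR-DRIVEN RANKING

Claude

*Autonomous unpublished manuscript*

Abstract — In Optimality Theory, constraint demotion learns a ranking of $n$ constraints with at most $n(n-1)/2$ errors. Magri (2012) shows that calibrated constraint promotion also has a quadratic error bound when the data are *sparse*, meaning that each datum has a bounded number $W$ of winner-preferring constraints. This paper shows that these worst-case bounds can hardly be improved once $W\ge2$. Every deterministic learner whose hypotheses are rankings, whatever its memory and computing power, can be forced to make $\Omega(n^2/\log\log n)$ errors on consistent data with $W=2$. In contrast, $O(n\log n)$ errors are known to suffice for $W=1$. Each further winner-preferrer applies one more logarithm to the denominator, and $\log^* n+O_\varepsilon(1)$ winner-preferrers force $(1-\varepsilon)\,n(n-1)/2$ errors for large $n$. The bound for $W=2$ also holds in expectation for randomized learners that change state only after errors, on data sampled independently from a suitably skewed distribution.

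## 1. Introduction

1.1. **Error bounds for ranking algorithms.** An *error-driven ranking algorithm* (EDRA) for Optimality Theory (OT) holds a ranking of $n$ constraints and revises it when a datum contradicts it. Each datum is an *elementary ranking condition* (ERC; Prince 2002). It asks that some *winner-preferring* constraint outrank all the *loser-preferring* ones.

Two error bounds are central to the theory. Both assume consistent data and equal initial ranking values. The rule that demotes each undominated loser-preferrer by 1 obeys (1a) (Tesar and Smolensky 1998, henceforth T&S; Boersma 2009). Magri's *calibrated* rule also promotes each of the $w$ winner-preferrers by $\ell/(w+1)$, where $\ell$ counts the demoted constraints. It obeys (1b) if no ERC has more than $W$ winner-preferrers (Magri 2012, Appendix A.2).

(1) a. number of errors $\le \frac12n(n-1)$

  b. number of errors $\le \frac12(W+1)\,n(n-1)$

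Magri observes that $W$ tends to be small in applications, since competing candidates differ in few respects. Could a better re-ranking rule turn this sparseness into a bound far below $n^2$?

The answer is known at the two extremes. For $W=n-1$, a standard elimination argument, recalled in Subsection 2.3, forces $n(n-1)/2$ errors from any deterministic learner that holds a ranking. For $W=1$, ERCs are pairwise comparisons, and the optimal number of errors is $\Theta(n\log n)$. It is attained by a deterministic learner that holds a ranking (Alon, Moran and Moran 2026, Theorem 1.1, noiseless case).

The diagonal matrices that Magri uses to show the tightness of (1a) have $W=1$. They therefore expose a weakness of one rule, and leave open how hard sparse data really are. Riggle (2008) obtains $O(n\log n)$ errors for every $W$, but his learner votes among many rankings. Blum, Mansour and Morgenstern (2014) meet a similar divide when learning priority orders: they have an $O(n\log n)$ bound for pairwise feedback, and fall back on a quadratic demotion algorithm otherwise. For bounded $W$, I know of no earlier lower bound above $\Omega(n\log n)$ that applies to all deterministic learners holding a ranking.

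1.2. **Summary of the main results.** Let $M(n,W)$ be the smallest worst-case number of errors of a deterministic learner whose hypotheses are rankings, on consistent ERCs with at most $W$ winner-preferrers. The learner may store all the data and rearrange all the constraints after each datum. All logarithms are binary unless written $\ln$. Define

(2) $\lambda_0(n)=n,\qquad \lambda_{j+1}(n)=\max\{1,\lceil\log\lambda_j(n)\rceil\}.$

Thus $\lambda_j(n)$ is the $j$-fold logarithm of $n$, rounded up. The least $j$ with $\lambda_j(n)=1$ is denoted $\log^*n$. It is at most 5 for $n\le2^{65536}$.

Section 4 proves that there is an absolute constant $c>0$ such that

(3) $M(n,W)\ge c\,n^2/\lambda_W(n)$ for all $n\ge2$ and $W\ge2$.

Two winner-preferrers thus force order $n^2/\log\log n$ errors, three force order $n^2/\log\log\log n$, and so on.

Section 5 recovers T&S's leading constant. For every $\varepsilon>0$ there is a constant $K$ such that, for all large $n$,

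(4) $M(n,\log^*n+K)\ge(1-\varepsilon)\,\frac12n(n-1).$

Section 6 considers randomized learners that change state only after errors, such as stochastic EDRAs with fixed plasticity (Boersma 1997; Magri 2016). Each such learner makes $\Omega(n^2/\log\log n)$ expected errors on independent samples from some distribution over a consistent ERC matrix with $W=2$.

1.3. **Implications for constraint promotion.** Magri motivates promotion on modeling grounds and shows that calibration keeps its cost in errors low. By (3), there is little left to gain in the worst case. For $W=2$, his rule is within a factor $O(\log\log n)$ of every deterministic alternative. This includes rules whose promotion amounts vary across constraints or depend on the entire learning history.

1.4. **Implications for the comparison with Harmonic Grammar.** Weights offer no general escape. Take an ERC with one loser-preferrer $x$ and a set $S$ of at most $W$ winner-preferrers. Realize it by a winner that violates $x$ exactly $|S|$ times and a loser that violates each member of $S$ once (compare Magri 2013).

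If weights $u$ strictly prefer this winner, then $\sum_{y\in S}u_y>|S|\,u_x$. Hence any ranking by decreasing weight satisfies the ERC. Conversely, if a ranking satisfies the ERC, then giving its $j$th constraint the weight $(W+1)^{-j}$ selects the winner. So (3) and (4) also hold on such data for deterministic learners whose hypotheses are weight vectors, with ties counted as errors.

## 2. Learning a ranking from sparse ERCs

This Section restates the worst-case number of errors as the value of a game.

2.1. **Notation.** All ERCs constructed in this paper have a single loser-preferrer. I write $(x\mid S)$ for the ERC with loser-preferrer $x$ and winner-preferrers $S$, where $x\notin S$. Its *width* is $|S|$. A ranking *satisfies* it if some member of $S$ is above $x$, and *violates* it otherwise. A set of ERCs is *consistent* if one ranking satisfies all of them.

Allowing several loser-preferrers would not change $M(n,W)$. Indeed, a violated ERC entails a violated ERC with the same winner-preferrers and only one loser-preferrer.

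Learners that hold numerical ranking vectors are covered as well. Following Magri (2012), a vector fails on an ERC if some ranking that refines it does. It is therefore enough to force errors on one refinement.

2.2. **The game.** At each step the learner proposes a ranking. An *adversary* then feeds it an ERC of width at most $W$ that this ranking violates. The ERCs fed must remain consistent. Then $M(n,W)$ is the largest number of steps that the adversary can guarantee. Against a given deterministic learner, its strategy produces a fixed consistent matrix and a fixed training sequence. Since extra constraints can be ignored, $M(n,W)$ is nondecreasing in $n$.

I also let the adversary *announce* ERCs of width at most $W$, provided that consistency is preserved. If the learner violates an ERC that was announced or fed earlier, the adversary feeds that ERC and leaves its own state unchanged. This only adds errors. I may thus assume that every proposed ranking satisfies all earlier ERCs.

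2.3. **The elimination argument.** Suppose first that $W=n-1$. When the learner puts $x$ on top, the adversary feeds the ERC saying that some other constraint outranks $x$. After $n-1$ such errors, some constraint has not been attacked. Any ranking that starts with it satisfies all the ERCs fed so far. The adversary *retires* this constraint and starts again with the others. The total is $(n-1)+\dots+1$ errors, matching (1a).

2.4. **Summary.** A quadratic lower bound arises when each retired constraint yields order $n$ errors. The task is to approach that rate with narrow ERCs.

## 3. Building adversaries out of modules

Subsection 3.1 explains the construction informally. Subsection 3.2 defines its building blocks, and Subsections 3.3 and 3.4 give two ways to combine them.

3.1. **The idea of the construction.** As usual, a wide disjunction can be broken into a binary tree. For instance, the ERCs (5) force one of $z_1,\dots,z_4$ above $r$.

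(5) $(g_1\mid z_1,z_2),\qquad(g_2\mid z_3,z_4),\qquad(r\mid g_1,g_2)$

Whichever $z_j$ the learner tries, the adversary can feed $(z_j\mid r)$, until only one leaf is left, say $z_4$. To be rid of these new ERCs, it retires the whole path $z_4,g_2,r$. A tree with order $n$ leaves thus yields order $n$ errors but uses up $\log n$ constraints.

To offset that cost, I replace each leaf with a small game of the same kind, played for about $\log n$ rounds on a polylogarithmic number of constraints. Its trees have height only $O(\log\log n)$. The learner must play through these small games in its search for a way to place $r$.

The ERCs fed in the small games all receive $r$ as a second winner-preferrer. This does not help the learner, who needs the small games precisely above $r$. But retiring $r$ disposes of all those ERCs at once. The adversary therefore collects errors from every small game and retires constraints from only one. Nesting the device once more costs one more winner-preferrer.

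3.2. **Supports and modules.** A sequence of distinct constraints *respects* $(x\mid S)$ if it omits $x$ or has a member of $S$ before $x$. Here I allow $S=\emptyset$, in which case $x$ must be omitted. Such auxiliary ERCs will acquire a winner-preferrer before they are fed to the actual learner.

A *support* of a constraint $o$ is a sequence of distinct constraints that ends with $o$ and respects all ERCs in force. Supports play the role of initial segments of rankings, as in the antimatroid view of ERCs (Merchant and Riggle 2016). I will use three immediate properties:

- A prefix of a sequence respects whatever the sequence respects.
- Deleting constraints that an ERC does not mention does not affect whether it is respected.
- A concatenation of disjoint sequences respects an ERC if the piece containing its loser-preferrer does.

A *module* consists of a set $V$ of constraints, an *output* $o\in V$, a set of *standing* ERCs on $V$, and a strategy. The standing ERCs have width at most 2 and are consistent. The strategy receives successive supports of $o$ and *answers* each with an ERC on $V$. The ERCs in force are the standing ones and the earlier answers. The module has *type* $(N,L,T,w)$, with $T\ge1$, if (6) holds whichever supports are presented.

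(6) a. $|V|+1\le N$.

  b. The strategy answers the first $T-1$ supports. Each answer has width at most $w$ and is not respected by the support it answers.

  c. Initially, and after each of these answers, $o$ has a support of length at most $L$.

The supports presented may be arbitrarily long. The *trivial module* has $V=\{o\}$ and no standing ERCs. It has type $(2,1,1,0)$.

A *tree over* $m\ge2$ constraints is a binary tree of height $\lceil\log m\rceil$ with these constraints as leaves. Its $m-1$ internal nodes are new constraints. An internal node $g$ with children $y,z$ carries the standing ERC $(g\mid y,z)$. Any sequence that respects these ERCs and contains the root has a leaf before the root.

3.3. **Choice among modules.** Take $m\ge2$ disjoint copies of a module of type $(N,L,T,w)$, with outputs $o_1,\dots,o_m$. Add a tree over these outputs, and let its root be the new output. There are at most $m(N-1)+m-1=mN-1$ constraints. The standing ERCs are consistent: rank the copies first, and then the internal nodes, children before parents.

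A support of the root contains some $o_c$. Cut the support after $o_c$ and delete everything outside copy $c$. The result is a support of $o_c$ in that copy. If copy $c$ has given fewer than $T-1$ answers, use its next answer. Otherwise *close* the copy by answering $(o_c\mid\emptyset)$. In both cases the original support fails to respect the answer.

The output of a closed copy occurs in no later support. Closing a copy takes $T$ answers in all, so some copy remains open throughout the first $mT-1$ answers. Its short support, followed by the path up to the root, is a support of the root. This proves:

FACT 1. *A module of type $(N,L,T,w)$ yields, for every $m\ge2$, a module of type*

(7) $\big(mN,\ L+\lceil\log m\rceil,\ mT,\ w\big)$. ■

3.4. **Repetition of modules.** The second operation reuses the same copies in $R$ rounds, where $1\le R<m$. Take again $m$ disjoint copies of a module of type $(N,L,T,w)$. For each round $i=1,\dots,R$, add:

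(8) a. new constraints $v_{i,1},\dots,v_{i,m}$, called *links*, with standing ERCs $(v_{i,c}\mid o_c)$;

  b. a tree over these links, with root $r_i$;

  c. the standing ERC $(r_i\mid r_{i-1})$, if $i>1$.

The output is $r_R$. There are at most $m(N-1)+R(2m-1)<m(N+2R)$ constraints. The standing ERCs are consistent: rank the copies first, and then the new constraints round by round.

Each round consists of $(m-R)T$ answers and selects one copy $c_i$ as its *survivor*. In round $i$, the copies other than $c_1,\dots,c_{i-1}$ are *eligible*. Their strategies are restarted at the beginning of the round.

A support of $r_R$ presented in round $i$ contains $r_i$, by (8c). Hence, for some $c$, it contains $o_c$, $v_{i,c}$ and $r_i$ in this order. The answer is given by (9).

(9) a. Suppose copy $c$ is eligible and has given fewer than $T-1$ answers in this round. Cut the support after $o_c$, restrict it to copy $c$, and obtain that copy's answer $(x\mid S)$. Answer with the *padded* ERC $(x\mid S\cup\{r_i\})$.

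  b. Otherwise close the link, by answering $(v_{i,c}\mid\emptyset)$.

In (9a), the cut support does not contain $r_i$. Since it respects the padded answers of this round, it also respects their unpadded versions. Its restriction is therefore a legitimate input for the restarted strategy. For the same reason, it fails to respect the new padded answer. In (9b), the support fails to respect the answer because it contains the link.

Closing the link of an eligible copy takes $T$ answers, so at most $m-R$ such links are closed in a round. There are $m-i+1>m-R$ eligible copies. Choose as $c_i$ one whose link is open. Let $P_i$ be a support of $o_{c_i}$ of length at most $L$, relative to that copy's standing ERCs and its unpadded answers of round $i$. Consider the sequence

(10) $P_1,\ v_{1,c_1},\dots,r_1,\quad P_2,\ v_{2,c_2},\dots,r_2,\quad\dots,\quad P_R,\ v_{R,c_R},\dots,r_R,$

where each link is followed by its path to the root. Its entries are distinct because the survivors are. It respects the standing ERCs and contains no closed link.

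It remains to check a padded answer from round $j$ whose loser-preferrer lies in $P_i$:

- If $j<i$, its winner-preferrer $r_j$ precedes $P_i$.
- If $j=i$, it is respected by the choice of $P_i$.
- The case $j>i$ cannot arise, since $c_i$ is then no longer eligible.

So (10) is a support of $r_R$. At an intermediate moment, choose survivors for the current and remaining rounds as if no further answers were to be given. The same verification applies. This proves:

FACT 2. *A module of type $(N,L,T,w)$ yields, for all $1\le R<m$, a module of type*

(11) $\big(m(N+2R),\ R(L+1+\lceil\log m\rceil),\ R(m-R)T,\ w+1\big)$. ■

3.5. **Summary.** Choice makes a module larger while barely lengthening its short supports. Repetition extracts more answers from roughly the same constraints, at the price of longer supports and one more winner-preferrer.

## 4. Bounded width forces nearly quadratically many errors

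Subsection 4.1 turns modules into adversaries for the ranking game. Subsection 4.2 treats $W=2$, and Subsection 4.3 treats arbitrary $W$.

4.1. **From modules to errors.** Fix a module of type $(N,L,T,w)$ with $N\le n$, and assign distinct constraints to the roles in $V$. An *epoch* runs as follows.

The adversary announces the standing ERCs. It cuts each proposed ranking after $o$, restricts it to $V$, and obtains the module's answer $(x\mid S)$. It feeds $(x\mid S\cup\{o\})$, or just $(x\mid S)$ if $x=o$. The padding cannot help any constraint above $o$. Hence each cut ranking is a legitimate support, and each ERC fed is violated. After $T-1$ errors, the adversary takes a support $P$ of $o$ of length at most $L$ and appends it to a list $\Pi$ of retired constraints.

There are two ways to continue. The first keeps the standing ERCs at width 2. The adversary reassigns the roles in $P$ to constraints never used before, keeps all other assignments, and begins a new epoch. I claim that (12) holds at the start of every epoch.

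(12) a. $\Pi$ respects all ERCs announced or fed so far.

  b. Each of these ERCs whose loser-preferrer is unretired either has a retired winner-preferrer, or is a standing ERC under the current assignment.

The claim is trivial at first. Appending $P$ preserves (12a), by (12b) and because $P$ respects the current standing ERCs and answers. For (12b), consider an ERC whose loser-preferrer remains unretired. If it was an answer in this epoch, it has the retired winner-preferrer $o$. If it was a standing ERC, then either one of its winner-preferrers has just been retired, or the reassignment leaves it unchanged.

The ERCs are consistent at every moment. To see this, rank first $\Pi$, then a current short support of $o$, then the rest of $V$, and finally the unused constraints. Order the rest of $V$ as in some ranking that satisfies the standing ERCs. By (12) and the padding, the result satisfies every ERC.

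Playing $k$ epochs uses at most $N+(k-1)L$ constraints. If $N\le n/2$, the adversary can thus play $\lfloor n/(2L)\rfloor+1$ epochs.

The second way to continue requires width 3. The adversary pads with $o$ the standing ERCs as well, except those whose loser-preferrer is $o$. This does not change the supports of $o$. After one epoch, every ranking that starts with $P$ satisfies all the ERCs. The adversary can then start an entirely new game on the remaining constraints. This proves:

FACT 3. *Suppose there is a module of type $(N,L,T,w)$, and let $W\ge w+1$.*

*a. If $W\ge2$ and $N\le n/2$, then $M(n,W)\ge \dfrac{n(T-1)}{2L}$.*

*b. If $W\ge3$ and $N,L\le n$, then $M(n,W)\ge T-1+M(n-L,W)$.* ■

4.2. **Two winner-preferrers.** Let $n$ be large, and put $R=\lceil\log n\rceil$ and $m=\lfloor n/(16R^2)\rfloor$. Build three modules in turn.

(13) a. A *bundle* is a choice among $R$ trivial modules. Its type is $(2R,\ 1+\lceil\log R\rceil,\ R,\ 0)$.

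  b. A *block* is a repetition of $2R$ bundles for $R$ rounds. Its type is $(8R^2,\ O(R\log R),\ R^3,\ 1)$.

  c. The final module is a choice among $m$ blocks. Its type is $(8mR^2,\ O(R\log R),\ mR^3,\ 1)$.

The tree in (13c) adds at most $R$ to the length of the short supports, which is now negligible. Fact 3a gives

$$M(n,2)\ \ge\ \frac{n\,(mR^3-1)}{O(R\log R)}\ =\ \Omega\!\left(\frac{n^2}{\log\log n}\right).$$

4.3. **More winner-preferrers.** Call $NL/T$ the *waste* of a type. By Fact 3, it measures how far a large module falls short of the quadratic rate. The two operations add little waste when the supports are already long compared with the new trees. They can therefore be nested on the scales $\lambda_k,\lambda_{k-1},\dots,\lambda_1$, where $\lambda_j=\lambda_j(n)$, with a substantial loss only at the innermost scale. The Appendix does the arithmetic and obtains the following.

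FACT 4. *Fix a module of type $(N_0,L_0,T_0,w_0)$ and waste $\kappa_0$, called the seed. Let $n$ exceed a threshold that depends only on the seed. Let $k\ge1$ satisfy $\lambda_k\ge6$, and let $s$ be an integer with $\sqrt n\le s\le n$. Then there is a module of type $(N,L,T,w_0+k)$ with $N,L\le s$ and*

(14) $\displaystyle\frac{T-1}{L}\ \ge\ (1-n^{-1/4})\,\frac{s}{\kappa},\qquad\text{where }\ \kappa=\kappa_0\Big(1+\frac{7\lambda_{k+1}}{L_0}\Big)e^{22/\lambda_k}.$ ■

Now let $W\ge2$, and take the trivial module as the seed. For large $n$, let $k$ be the largest index with $1\le k\le W-1$ and $\lambda_k\ge6$. Either $k+1=W$ or $\lambda_{k+1}\le5$. In both cases $\lambda_{k+1}\le5\lambda_W$, so that $\kappa\le72e^4\lambda_W$.

Apply Fact 4 with $s=\lfloor n/2\rfloor$, and then Fact 3a. This gives

$$M(n,W)\ \ge\ (1-o(1))\,\frac{n^2}{288e^4\lambda_W},$$

uniformly in $W$. The finitely many smaller $n\ge2$ are covered by decreasing the constant, since $M(n,W)\ge1$. The first main result follows.

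THEOREM 1. *There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $W\ge2$, every deterministic learner whose hypotheses are rankings makes at least $c\,n^2/\lambda_W(n)$ errors on some consistent sequence of ERCs, each with one loser-preferrer and at most $W$ winner-preferrers.* ■

4.4. **Summary.** Going from one winner-preferrer to two raises the optimal number of errors from nearly linear to nearly quadratic. With $\log^*n$ winner-preferrers, it is $\Theta(n^2)$.

## 5. Slowly growing width makes constraint demotion asymptotically optimal

To recover the constant $\frac12$, I need a seed whose waste is close to 1 and whose parameter $L_0$ is large. A truncated form of the elimination argument supplies one.

5.1. **A seed with little waste.** Fix $q\ge2$. Let $V=Z\cup\{o\}$ with $|Z|=q^2$, and take no standing ERCs. The strategy plays $q$ rounds of $q^2-q$ answers each. Round $i$ selects a constraint $p_i\in Z$.

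Given a support in round $i$, let $x$ be its first entry outside $\{p_1,\dots,p_{i-1}\}$. Such an entry exists because the support contains $o$. The answer is (15), which has width at most $q^2$ and is not respected by the support.

(15) $\big(x\ \big|\ V\setminus\{p_1,\dots,p_{i-1},x\}\big)$

At the end of the round, choose $p_i\in Z\setminus\{p_1,\dots,p_{i-1}\}$ that was not a loser-preferrer in this round. This is possible because $q^2-i+1>q^2-q$.

Every answer of round $i$ has $p_i$ as a winner-preferrer, and its loser-preferrer is not among $p_1,\dots,p_i$. Hence $p_1,\dots,p_q,o$ is a support. At intermediate moments, complete the selection as if no further answers were to be given. The module thus has type $(q^2+2,\ q+1,\ q^3-q^2,\ q^2)$. Its waste tends to 1 as $q$ grows.

5.2. **The leading constant.** Fix an integer $t\ge6$ and use this seed with $q=t^2$. For large $n$, let $k\ge1$ be the largest index with $\lambda_k\ge t$. Then $k+1\le\log^*n$ and $\lambda_{k+1}<t$. The quantity $\kappa$ in (14) is at most

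$$\kappa(t)=\kappa_0\,(1+7/t)\,e^{22/t},$$

which tends to 1 as $t$ grows.

Let $W\ge\log^*n+t^4$. By Facts 4 and 3b, for each integer $s$ between $\sqrt n$ and $n$ there is an $L$ with $1\le L\le s$ and

(16) $\displaystyle M(s,W)-M(s-L,W)\ \ge\ \frac{1-n^{-1/4}}{\kappa(t)}\,sL\ \ge\ \frac{1-n^{-1/4}}{\kappa(t)}\sum_{j=s-L+1}^{s}j.$

Start at $s=n$ and apply (16) until $s$ drops below $\sqrt n$. The sums on the right cover every integer between $\sqrt n$ and $n$. Therefore $M(n,W)\ge(1-o(1))\,n^2/(2\kappa(t))$. Choosing $t$ large enough gives the second main result.

THEOREM 2. *For every $\varepsilon>0$ there is a constant $K$ such that, for all sufficiently large $n$ and all $W\ge\log^*n+K$,*

$$(1-\varepsilon)\,\tfrac12n(n-1)\ \le\ M(n,W)\ \le\ \tfrac12n(n-1).$$

*The lower bound uses ERCs with one loser-preferrer. The upper bound is T&S's.* ■

5.3. **Summary.** The elimination argument uses up to $n-1$ winner-preferrers. An arbitrarily large fraction of its errors can be forced with only $\log^*n+O(1)$.

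## 6. Randomization does not rescue error-driven learning

So far the adversary has watched the learner's ranking. This Section fixes the matrix and its sampling distribution before learning starts, for the case $W=2$.

6.1. **Randomized error-driven learners.** Such a learner has a *state*, which determines a distribution over rankings or ranking vectors. For each datum it makes a fresh draw from this distribution, and it errs if the draw fails on the datum. Only then may the state change. The new state may be any randomized function of the old state, the draw and the datum.

Let $Q$ be the nonempty set of rankings that, with positive probability in the current state, equal or refine the draw. Given a finite list of ERCs, consider the *ideal run*, in which the next error always occurs on the first listed ERC that some member of $Q$ violates. The draw is conditioned on failing on that ERC. The run stops when there is no such ERC.

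Independent sampling approximates the ideal run. Give the $j$th ERC a probability proportional to $\delta^j$. Suppose the current state fails on it with probability $f_j$, and not all $f_j$ vanish. Then the next error occurs on the $j$th ERC with probability

$$\delta^jf_j\Big/\sum_h\delta^hf_h.$$

As $\delta\to0$, this tends to 1 for the first $j$ with $f_j>0$. Given the ERC, the distribution of the next state does not depend on $\delta$.

For any fixed $H$, dominated convergence now shows that the two runs can be coupled to agree through their first $H$ errors with probability tending to 1. Suppose the ideal run makes at least $B$ expected errors, where $B$ is finite. Choosing first $H$ large and then $\delta$ small yields a sampling distribution with at least $B/2$ expected errors. It is thus enough to find a list that is hard for the ideal run.

6.2. **A random list.** Use the constraints and standing ERCs of (13), and call the output $r$. By *leaves* I now mean the constraints of the trivial modules. Each block has $2R$ bundles of $R$ leaves, links $v_{i,c}$, and roots $r_1,\dots,r_R$.

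In each epoch, make the following hidden choices. Select one block uniformly at random. Independently, in every block, select leaves $z_1,\dots,z_R$ in succession, and let $c_i$ be the bundle of $z_i$. The leaf $z_i$ is uniform among the leaves *eligible* in round $i$, namely those outside the bundles $c_1,\dots,c_{i-1}$.

The list for the epoch starts with the standing ERCs. It continues block by block, in a fixed order, with (17).

(17) a. For $i=1,\dots,R$ in turn: first the ERCs $(z\mid r_i,r)$ for all eligible leaves $z\ne z_i$, in a fixed order; then the ERCs $(v_{j,c_i}\mid r)$ for all $j>i$.

  b. Finally the ERC $(r_R\mid r)$, unless this is the selected block.

In the selected block, concatenate the paths from $z_i$ through $v_{i,c_i}$ to $r_i$, for $i=1,\dots,R$. Continue with the path from $r_R$ to $r$. As in (10), this is a support $P$ of $r$ for the epoch's ERCs. Its length is at most $L=O(R\log R)$.

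Retire $P$, reassign its roles to unused constraints by a fixed rule, and append the list for the next epoch. Do this for $\lfloor n/(2L)\rfloor+1$ epochs. Every ERC in (17) has $r$ as a winner-preferrer, so the argument for (12) shows that the complete list is consistent. Its ERCs have width at most 2.

6.3. **The hidden choices must be guessed.** The first ERC violated by a member of $Q$ can be found by a scan that consults the hidden choices only through yes/no guesses. In each epoch, the scan first checks the standing ERCs. It then goes through the blocks, and within each block through the rounds. In round $i$, let $G$ be the set of eligible leaves that some member of $Q$ ranks above both $r_i$ and $r$.

(18) a. If $G$ is empty, skip the rest of the block.

  b. Otherwise guess "$z=z_i$" for each $z\in G$, in list order. A wrong guess identifies the ERC sought and ends the scan. If no guess is wrong, $z_i$ is known, and the link ERCs of this round are checked.

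  c. After round $R$, if some member of $Q$ ranks $r_R$ above $r$, guess that this is the selected block. A wrong guess again identifies the ERC sought.

Only (18a) needs justification. Suppose $G$ is empty, and take a ranking in $Q$. It satisfies all the ERCs already passed. If it had $r_i$ above $r$, it would have some link $v_{i,c}$ above $r_i$, and a leaf of bundle $c$ above that link. The link ERCs already passed exclude $c_1,\dots,c_{i-1}$, so this leaf would belong to $G$.

Thus $r_i$ is below $r$, and so is $r_R$. Since $G$ is empty, every eligible leaf is then below $r$. So is every link of a bundle of eligible leaves. These constraints include all loser-preferrers in the rest of the block's list, which is therefore satisfied.

Every ranking that satisfies the standing ERCs has the output of some block above $r$. By the preceding argument, that block is not skipped. Hence the scan gets past an epoch only after guessing the selected block and all of that block's selected leaves. At that point the assignment of roles for the next epoch is known.

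6.4. **Number of errors.** Each hidden choice is consulted only after the choices on which its range depends have been found. Given everything observed so far, a choice that is being guessed and has not been found is therefore uniform among the options not yet tried.

The run can consequently be generated as follows, without changing its distribution. For each hidden choice with $K$ options, draw in advance an independent uniform number $J\in\{1,\dots,K\}$. Declare the $J$th distinct guess correct.

Fix an epoch. Write $J_0$ for the number attached to the choice of block, and $J_{g,i}$ for the number attached to round $i$ of block $g$. Put

$$X_g=\sum_{i=1}^R(J_{g,i}-1).$$

Each round has between $R^2+R$ and $2R^2$ eligible leaves. Hence $X_g$ has mean at least $R^3/2$ and variance at most $R^5/3$. Call a block *cheap* if $X_g<R^3/4$. By Chebyshev's inequality, a block is cheap with probability less than $6/R$.

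We may assume that the run stops almost surely, since otherwise the expected number of errors is infinite. Then $J_0$ distinct blocks are guessed in this epoch. A block $g$ is guessed only after its $R$ selected leaves have been found, which takes at least $X_g$ wrong guesses. Each wrong guess is a separate error. At least $J_0$ minus the number of cheap blocks of the guessed blocks are not cheap. So the expected number of errors in the epoch is at least

(19) $\displaystyle\frac{R^3}{4}\Big(\frac m2-\frac{6m}{R}\Big)=\Omega(nR).$

There are $\Omega(n/(R\log R))$ epochs, giving $\Omega(n^2/\log R)$ expected errors on the random list. Some fixed list does at least as well. Subsection 6.1 now yields the third main result.

THEOREM 3. *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$. For every randomized error-driven learner in the sense of Subsection 6.1, there are a consistent ERC matrix and a distribution over its rows under which independent sampling causes at least $c\,n^2/\log\log n$ expected errors in total. Each row has one loser-preferrer and at most two winner-preferrers.* ■

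The restriction to error-driven learners is necessary, by the standard randomized halving argument (compare Riggle 2010). Suppose a learner stores every datum, including those it gets right, and draws uniformly from the rankings consistent with them. If it errs on the $t$th datum with probability $f_t$, that set of rankings shrinks by the factor $1-f_t$. On any fixed consistent sequence, its expected number of errors is thus $\sum_tf_t\le\ln n!$.

6.5. **Summary.** On data with two winner-preferrers, a randomized learner that uses every datum needs only $O(n\log n)$ expected errors. One that learns only from its errors needs nearly $n^2$ in the worst case.

## 7. Conclusion

Table (20) collects the bounds for deterministic learners whose hypotheses are rankings.

(20)

| Winner-preferrers | Lower bound | Upper bound |
|---|---|---|
| $1$ | $\Omega(n\log n)$ (Alon et al.) | $O(n\log n)$ (Alon et al.) |
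| $2$ | $\Omega(n^2/\log\log n)$ (Theorem 1) | $\frac12n(n-1)$ (T&S) |
| any $W\ge2$ | $\Omega(n^2/\lambda_W(n))$ (Theorem 1) | $\frac12n(n-1)$ (T&S) |
| $\log^*n+K(\varepsilon)$, $n$ large | $(1-\varepsilon)\frac12n(n-1)$ (Theorem 2) | $\frac12n(n-1)$ (T&S) |

For every fixed $W\ge2$, the exponent 2 in the bounds of T&S and Magri is thus a property of the learning problem, which no choice of re-ranking rule can lower.

These are asymptotic worst-case results. The matrices are artificial, and the frequencies in Theorem 3 are very uneven. The results show that a guarantee with a smaller exponent needs some assumption beyond a bound of two or more on the number of winner-preferrers.

I have not determined whether $M(n,W)=o(n^2)$ for fixed $W\ge2$. Theorem 1 limits any such improvement to a factor $O(\lambda_W(n))$.

## Appendix

A.1. **One level of nesting.** The following combination of the two operations is used at every scale.

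FACT 5. *Let $a\ge2$ be an integer and $b=\lceil\log a\rceil$. A module of type $(N,L,T,w)$ yields one of type $(N',L',T',w+1)$, with $N'\le a^7N$, with $a^2\le L'\le a^7L$, and with*

(21) $\displaystyle\frac{N'L'}{T'}\ \le\ \frac{NL}{T}\Big(1+\frac4a\Big)\Big(1+\frac{7b}{L}\Big).$ ■

*Proof.* Apply Fact 1 with $m=a^3$, and then Fact 2 with $m=a^3$ and $R=a^2$. Since $\lceil\log a^3\rceil\le3b$, we may take

$$N'=a^6(N+2/a),\qquad L'=a^2(L+6b+1),\qquad T'=a^8(1-1/a)\,T.$$

As $N\ge2$, we have $N'\le a^6(1+1/a)N\le a^7N$. The bounds on $L'$ follow from $1\le L+6b+1\le8bL\le a^5L$. Finally, (21) follows from $(a+1)/(a-1)\le1+4/a$ and $6b+1\le7b$. □

A.2. **All levels.**

*Proof of Fact 4.* Starting from the seed, apply Fact 5 with $a=\lambda_k,\lambda_{k-1},\dots,\lambda_1$ in this order. Call the resulting type $(N_1,L_1,T_1,w_0+k)$.

For $1\le j\le k$ we have $\lambda_j\ge6$, and hence $\lambda_{j+1}\le\lambda_j/2$. Therefore

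$$\sum_{j=1}^k\frac1{\lambda_j}\le\frac2{\lambda_k},\qquad\prod_{j=1}^k\lambda_j\ \le\ 2^{\lambda_2+\dots+\lambda_{k+1}}\ \le\ 2^{2\lambda_2}\ \le\ (2\lambda_1)^2.$$

It follows that $N_1\le N_0(2\lambda_1)^{14}$ and $L_1\le L_0(2\lambda_1)^{14}$. Both are polylogarithmic in $n$, uniformly in $k$.

Now apply Fact 1 with $m=\lfloor s/N_1\rfloor$. For large $n$ we have $2n^{1/4}\le m\le n$. The result has

$$N=mN_1\le s,\qquad L=L_1+\lceil\log m\rceil\le L_1+\lambda_1\le s,\qquad T=mT_1.$$

It remains to bound the waste. In the first application of Fact 5, the last factor in (21) is $1+7\lambda_{k+1}/L_0$. In the application with $a=\lambda_j$ and $j<k$, we have $b=\lambda_{j+1}$, and the incoming length parameter is at least $\lambda_{j+1}^2$. So that factor is at most $1+7/\lambda_{j+1}$. The final use of Fact 1 multiplies the waste by at most $1+1/\lambda_1$, since $L_1\ge\lambda_1^2$. Altogether,

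$$\frac{NL}{T}\ \le\ \kappa_0\Big(1+\frac{7\lambda_{k+1}}{L_0}\Big)\prod_{j=1}^k\Big(1+\frac4{\lambda_j}\Big)\Big(1+\frac7{\lambda_j}\Big)\ \le\ \kappa.$$

Finally, $N\ge(1-1/m)s$ and $T-1\ge(1-1/m)T$. Hence $(T-1)/L\ge(1-2/m)\,s/\kappa$, which implies (14). □
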